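# Best Arm Identification in Combinatorial Semi-bandits: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Tzeng, Wang, Proutiere and Lu on best arm identification in combinatorial semi-bandits. As stated, the theorem is false: no algorithm that accesses the action set only through a linear maximization oracle satisfies all its conclusions. We give a short proof of a corrected theorem, using a simpler algorithm, Primal-Dual Sampling (`PDS`). All the original conclusions hold for `PDS` whenever the most confusing action can be approximated efficiently. We show that this covers $m$-sets, spanning forests, all other matroids, paths in acyclic graphs and bipartite perfect matchings. For arbitrary action sets, they hold after one term is added to the non-asymptotic bound. Even then, `PDS` is asymptotically optimal and has polynomial sample and computational complexity at every confidence level.

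## 1 Introduction

Optimal pure exploration algorithms are usually built from a lower bound. A change of measure gives an optimization problem over sampling proportions, and the learner follows its solution at the estimated parameter [GK16]. With exponentially many actions, the difficulty is to do this in polynomial time. Tzeng, Wang, Proutiere and Lu [TWPL23] proposed the `P-FWS` algorithm for this purpose. Their theorem cannot be proved as stated, because it has a counterexample. We present the counterexample, and we prove a corrected statement by an elementary argument.

**The identification problem.** Let $\mathcal X\subseteq\{0,1\}^K$ contain at least two actions and cover every arm. Playing $x\in\mathcal X$ reveals an independent $\mathcal N(\mu_k,1)$ sample from each arm $k$ with $x_k=1$. The unknown $\mu$ lies in the set $\Lambda$ of vectors $v$ for which $i^\star(v)=\arg\max_{x\in\mathcal X}\langle x,v\rangle$ is unique. An algorithm is $\delta$-PAC if, for every $\mu\in\Lambda$, it stops at an almost surely finite time $\tau$ and returns $i^\star(\mu)$ with probability at least $1-\delta$. It may call a polynomial-time oracle $\mathtt{LM}(q)\in\arg\max_{x\in\mathcal X}\langle x,q\rangle$. We write $L=\ln(1/\delta)$, and $\Delta$ for the gap between the two best actions.

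**The lower-bound problem.** With $\mathrm{Alt}(v)=\{\lambda\in\Lambda:i^\star(\lambda)\ne i^\star(v)\}$, define for $w\ge0$
$$
F_v(w)=\inf_{\lambda\in \mathrm{Alt}(v)}\frac12\sum_k w_k(v_k-\lambda_k)^2,\qquad
\frac1{T^\star(v)}=\max_{w\in\operatorname{conv}\mathcal X}F_v(w).
$$
Put $T^\star=T^\star(\mu)$. As $\delta\to0$, any $\delta$-PAC algorithm needs $(1-o(1))T^\star L$ rounds in expectation [GK16, JMKK21].

**The original statement.** Theorem 4 of [TWPL23] assumes in addition that no action contains another. It asserts the following about `P-FWS`.

- **(i)** The algorithm is $\delta$-PAC.
- **(ii-a)** Almost surely, $\limsup_{\delta\to0}\tau/L\le T^\star$.
- **(ii-b)** For small $\epsilon>0$ and any $\tilde\epsilon\in(0,1)$,
$$
\mathbb E_\mu[\tau]\le A\,H(cA/\delta)+\Psi,\qquad A=\frac{(1+\tilde\epsilon)^2}{1/T^\star-6\epsilon}.
$$
Here $H(x)=\ln x+\ln\ln x+1$, $c>0$ is a constant, and $\Psi$ is polynomial in $\epsilon^{-1},\tilde\epsilon^{-1},K,\|\mu\|_\infty,\Delta^{-1}$.
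- **(iii)** The expected number of `LM` calls is polynomial in $L,K,\|\mu\|_\infty,\Delta^{-1}$.

For (ii-b) to make sense, we take $6\epsilon<1/T^\star$ and read $\ln\ln x$ as $0$ when $x<e$.

**The Primal-Dual Sampling (`PDS`) algorithm.** `PDS` plays blocks of increasing length, each nearly optimal for the current estimate of $\mu$. Since $F_\mu$ is superadditive, the information in the blocks adds up. One random variable controls all estimation errors, so the rest of the analysis is deterministic. Blocks are computed with a *challenger routine*, which approximates the infimum defining $F_v$ (§3.1). Theorem 3 gives the precise form of the following result.

**Theorem 1.** *If $\mathcal X$ has an efficient challenger routine, then `PDS` satisfies (i), (ii-a), (ii-b) and (iii). This holds for matroid bases and for 0/1 network flows. For arbitrary $\mathcal X$, with `LM` alone, it satisfies (i), (ii-a) and (iii), and it satisfies (ii-b) with the extra term $K\min\{2^K,32KL/\Delta^2\}$.*

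The extra term stays bounded as $\delta\to0$ and is polynomial for every $\delta$. So the three properties announced in the abstract of [TWPL23] are achievable for every action set.

**The need for a correction.** Theorem 4 gives the quantitative form of our second result.

**Theorem 2.** *No algorithm that accesses $\mathcal X$ only through `LM` satisfies (i), (ii-b) and (iii) on all the action sets allowed in [TWPL23]. In particular, `P-FWS` does not.*

## 2 Preliminaries

For $v\in\Lambda$, let $\Delta_x(v)=\langle i^\star(v)-x,v\rangle$ and $\Delta_{\min}(v)=\min_{x\ne i^\star(v)}\Delta_x(v)$, so that $\Delta=\Delta_{\min}(\mu)$. We write $a_+=\max\{a,0\}$. Running time counts arithmetic operations and oracle calls. The four lemmas below are proved in the appendices.

### 2.1 The lower-bound problem

For $x\ne i^\star(v)$, let $J_x$ be the set of arms on which $x$ and $i^\star(v)$ differ. Let $\mathcal G_v$ be the set of all vectors $\frac12\Delta_x(v)^2(p_k^2)_{k\le K}$, where $x\neq i^\star(v)$ and $p$ is a probability vector supported on $J_x$. Each $g\in\mathcal G_v$ satisfies $g\ge0$ and $\|g\|_1\le\|v\|_1^2/2$.

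For $w>0$, let $g_x(w,v)\in\mathcal G_v$ be the vector given by $p_k\propto1/w_k$ on $J_x$, and put
$$
f_x(w,v)=\langle g_x(w,v),w\rangle=\frac{\Delta_x(v)^2}{2V_x},\qquad V_x=\sum_{k\in J_x}\frac1{w_k}.
$$

**Lemma 1.** *Let $v,\mu\in\Lambda$ and $w,w'\ge0$.*

*(a) $F_v(w)=\min_{g\in\mathcal G_v}\langle g,w\rangle$, and hence $F_v(w+w')\ge F_v(w)+F_v(w')$. If $w>0$, then $F_v(w)=\min_{x\ne i^\star(v)}f_x(w,v)$.*

*(b) $F_v(w)\ge \Delta_{\min}(v)^2\min_kw_k/(2K)$, and $2/\|\mu\|_1^2\le T^\star\le2K^2/\Delta^2$.*

*(c) Let $\kappa=(1-2\|v-\mu\|_1/\Delta)_+$. Then $F_v\ge\kappa F_\mu$, $F_\mu\ge\kappa F_v$ and $\Delta_{\min}(v)\ge\kappa\Delta$.*

### 2.2 The Linear Maximization Oracle

We use three consequences of having `LM`.

- The actions $\mathtt{LM}(e_1),\dots,\mathtt{LM}(e_K)$ cover all arms, where the $e_k$ are the unit vectors.
- A vector $x\in\{0,1\}^K$ is an action if and only if $\mathtt{LM}(2x-\mathbf 1)=x$.
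- $\Delta_{\min}(v)$ costs $K+1$ calls. With $i=i^\star(v)$, the query $v+(\|v\|_1+1)(1-2i_k)e_k$ returns the best action that differs from $i$ on arm $k$, if there is one.

## 3 Solving the lower-bound problem: the `BLOCK` algorithm

### 3.1 Challenger routines

A *challenger routine* $\mathtt{CH}(v,w,m)$ takes $v\in\Lambda$, $w>0$ and an integer $m\ge1$. It returns an action $x\ne i^\star(v)$ with
$$
f_x(w,v)\le(1+1/m)F_v(w).
$$
It is *efficient* if it runs in time polynomial in $K$ and $m$. The `MCP` subroutine of [TWPL23] was meant to perform this task for every $\mathcal X$.

**Lemma 2.** *An efficient challenger routine exists when $\mathcal X$ is the set of bases of a matroid. One also exists when $\mathcal X$ is the set of 0/1 flows with prescribed net outflows in a given directed graph.*

Matroid bases include $m$-sets and spanning forests. Flows include source–destination paths in acyclic graphs and bipartite perfect matchings. ([TWPL23] lists inclusion-maximal bipartite matchings, but for these `LM` itself is NP-hard [YG80].)

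### 3.2 The algorithm and its performance

By Lemma 1(a), the lower-bound problem is a bilinear game between $\operatorname{conv}\mathcal X$ and $\mathcal G_v$. The oracles `LM` and `CH` give best responses for the two sides. We query them at two auxiliary points updated by gradient steps, following the primal-dual scheme of Asgari and Neely [AN22].

> **Algorithm 1:** $\mathtt{BLOCK}(v,m)$
>
> Replace $v$ by $v/\|v\|_1$. Set $\eta=m^{-1/2}$ and $y_1=q_1=0$. For $s=1,\dots,m$:
>
> 1. Output $x_s=\mathtt{LM}(q_s)$.
> 2. Set $w_s=y_s+\eta\mathbf 1$, $x'=\mathtt{CH}(v,w_s,m)$ and $g_s=g_{x'}(w_s,v)$.
> 3. Set $y_{s+1}=y_s+\eta(g_s-q_s)$ and $q_{s+1}=q_s+\eta(y_s-x_s)$, then clip every coordinate to $[0,1]$.

**Lemma 3.** *The outputs satisfy $F_v(x_1+\dots+x_m)\ge m/T^\star(v)-4K\|v\|_1^2\sqrt m$.*

## 4 The Primal-Dual Sampling (`PDS`) algorithm

### 4.1 Controlling the estimation error

Let $N_k(t)$ be the number of samples of arm $k$ after $t$ rounds, and let $\hat\mu_k(t)$ be their mean. The next lemma is the standard method of mixtures [Rob70, APS11].

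**Lemma 4.** *For any sampling rule, there is a random variable $W\ge0$ with $\mathbb P_\mu[W> u]\le e^{-u}$ for all $u\ge0$, such that whenever $\min_kN_k(t)\ge n\ge1$,*
$$
\frac12\sum_kN_k(t)(\hat\mu_k(t)-\mu_k)^2\le\Big(1+\frac1n\Big)\Big(W+\frac K2\ln(1+t)\Big).
$$

### 4.2 The algorithm

If an efficient challenger routine is available, set $n_0=0$. Otherwise set $n_0=2^K$, and test one vector of $\{0,1\}^K$ for membership in $\mathcal X$ during each of the first $n_0$ epochs. After that, `CH` scans the resulting list. The list is therefore used only once the number of epochs exceeds its length.

> **Algorithm 2:** `PDS`
>
> In epoch $n=1,2,\dots$, with $m=(n-n_0)_+$:
>
> 1. **Explore.** Play $\mathtt{LM}(e_1),\dots,\mathtt{LM}(e_K)$. Let $t_n$ be the number of rounds so far, and set $v_n=\hat\mu(t_n)$ and $M_n=N(t_n)$.
> 2. **Test.** Set $Z_n=n\Delta_{\min}(v_n)^2/(2K)$. If $m\ge1$, compute $x=\mathtt{CH}(v_n,M_n,m)$ and replace $Z_n$ by $\max\{Z_n,\ f_x(M_n,v_n)/(1+1/m)\}$. Stop and return $i^\star(v_n)$ if $Z_n>b_n(L)$, where
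> $$b_n(u)=\Big(1+\frac1n\Big)\Big(u+\frac K2\ln(1+t_n)\Big).$$
> 3. **Sample.** If $m\ge1$, play the $m$ outputs of $\mathtt{BLOCK}(v_n,m)$.

Step 1 adds fresh Gaussian noise to every coordinate, so $v_n\in\Lambda$ almost surely. Since $M_n\ge n\mathbf 1$, Lemma 1(a,b) and the definition of `CH` give
$$
Z_n\le F_{v_n}(M_n),\qquad\text{and}\qquad Z_n\ge \frac{F_{v_n}(M_n)}{1+1/m}\quad\text{if }m\ge1. \tag{1}
$$
The sampling rule does not involve $\delta$. We regard it as running forever, so that one variable $W$ serves for all $\delta$.

### 4.3 Non-asymptotic performance analysis of `PDS`

**Theorem 3.** *`PDS` is $\delta$-PAC. There is a universal polynomial $P$ in $K,\|\mu\|_\infty,\Delta^{-1},W$ such that almost surely, for all $\delta\in(0,1)$,*
$$
\tau\le T^\star L+P\cdot(1+L^{7/8})+K\min\{n_0,\ 32KL/\Delta^2\}. \tag{2}
$$
*Property (ii-a) holds. Property (ii-b) holds with the last term of (2) added, and this term vanishes when $n_0=0$. Property (iii) holds, also for the expected running time.*

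**Proof.** Throughout, $P\ge1$ denotes a universal polynomial in $K,\|\mu\|_\infty,\Delta^{-1},W$, which may increase from one occurrence to the next. It never depends on $\delta$ or on the epoch. By Lemma 1(b), $T^\star\le P$. Let $\nu$ be the stopping epoch.

*(i) Correctness.* If the answer returned in epoch $n$ is wrong, then $\mu\in\mathrm{Alt}(v_n)$. By (1) and Lemma 4,
$$
b_n(L)<Z_n\le F_{v_n}(M_n)\le b_n(W).
$$
Thus an error implies $W>L$, which has probability at most $\delta$. Step 1 below shows that $\nu$ is finite.

*(ii) Sample complexity.*

*Step 1. (A crude bound on $\nu$.)* Since $t_n\le Kn+n^2$, we have $\ln(1+t_n)\le P\sqrt n$. Lemma 4 and Cauchy–Schwarz give $\|v_n-\mu\|_1^2\le2Kb_n(W)/n\le P/\sqrt n$. Let $\kappa_n$ be the factor of Lemma 1(c) for $v_n$. Then
$$
\|v_n\|_1\le P,\qquad \kappa_n\ge1-Pn^{-1/4}. \tag{3}
$$
For $n\ge P$ we therefore have $\kappa_n\ge1/2$, and so $Z_n\ge n\Delta^2/(8K)$. For $n\ge P$ we also have $b_n(L)\le2L+n\Delta^2/(16K)$. Hence
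$$
\nu\le32KL/\Delta^2+P. \tag{4}
$$

*Step 2. (The blocks add up.)* Let $B_j$ be the sum of the actions in the block of epoch $n=n_0+j$. Apply Lemma 1(c), then Lemma 3, then Lemma 1(c) again:
$$
F_\mu(B_j)\ge\kappa_nF_{v_n}(B_j)\ge\frac{\kappa_n\,j}{T^\star(v_n)}-P\sqrt j\ge\frac{\kappa_n^2\,j}{T^\star}-P\sqrt j .
$$
By (3) and $n\ge j$, this gives $T^\star F_\mu(B_j)\ge j-Pj^{3/4}$.

At the test of epoch $n=n_0+m$, with $m\geq1$, blocks $1,\dots,m-1$ have been played. Superadditivity and $F_\mu\ge0$ give $T^\star F_\mu(M_n)\ge m^2/2-Pm^{7/4}$. By (1) and Lemma 1(c), $Z_n\ge\frac{\kappa_n}{1+1/m}F_\mu(M_n)$. The factor in front lies in $[0,1]$ and is at least $1-Pm^{-1/4}$. Therefore
$$
T^\star Z_{n_0+m}\ge m^2/2-Pm^{7/4}. \tag{5}
$$

*Step 3. (The last failed test.)* Let $m=(\nu-1-n_0)_+$ be the length of the last block played. If $m\ge1$, the test failed in epoch $n=n_0+m$. Since $n_0\le2^K$, we have $\ln(1+t_n)\le Pm$, and so $Z_n\le(1+1/m)L+Pm$. Combining this with (5) and dividing by $1+1/m$ gives
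$$
m^2/2\le T^\star L+Pm^{7/4}. \tag{6}
$$
This also holds for $m=0$. It implies $m^2\le4T^\star L$ or $m\le(4P)^4$, so $m^{7/4}\le P(1+L^{7/8})$. Finally,
$$
\tau=K\nu+\frac{m(m+1)}2\le K\min\{\nu,n_0\}+K(m+1)+\frac m2+\frac{m^2}2 .
$$
Substituting (4) and (6) proves (2).

*Step 4. (Consequences of (2).)* Dividing (2) by $L$ proves (ii-a). Since $\mathbb E_\mu[W^j]\le j!$, the mean $\bar P=\mathbb E_\mu[P]$ is bounded by a polynomial in $K,\|\mu\|_\infty,\Delta^{-1}$. Moreover,
$$
\bar PL^{7/8}\le\tilde\epsilon T^\star L+\frac{\bar P^8}{(\tilde\epsilon T^\star)^7},
\qquad
A\,H(cA/\delta)\ge AL+A\ln(cA)\ge(1+\tilde\epsilon)T^\star L-\frac1c .
$$
As $1/T^\star\le\|\mu\|_1^2/2$, taking expectations in (2) gives the claimed form of (ii-b).

*(iii) Computational complexity.* Each epoch makes $O(K+\nu)$ direct calls to `LM` and at most $\nu+1$ calls to `CH`, with $m\le\nu$. A call to `CH` takes time polynomial in $K$ and $\nu$. This is also true of the list scan, which occurs only if $|\mathcal X|\le2^K<\nu$. The running time is thus polynomial in $K$ and $\nu$. By (4) and $\mathbb E_\mu[W^j]\le j!$, its expectation is polynomial in $L,K,\|\mu\|_\infty,\Delta^{-1}$. ∎

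Theorem 3 and Lemma 2 together prove Theorem 1.

## 5 A counterexample to the original statement

An *oracle algorithm* is a possibly randomized algorithm that is given $K$, $\max_{x}\|x\|_1$ and $\delta$, and otherwise learns about $\mathcal X$ only through `LM`. `P-FWS` is such an algorithm. We hide the most confusing action from it.

### 5.1 The instance

Let $\ell\ge1$ be an integer, $d=16\ell$ and $K=2d$. The arms are $k$ and $k'$ for $k\in[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, the action $x_S$ contains $k$ if $k\in S$, and $k'$ otherwise. Define
$$
\mathcal X^\circ=\{x_\emptyset\}\cup\{x_S:\ 1\in S,\text{ and }|S|\le\ell\text{ or }|S|\ge3\ell\}.
$$
Call $S$ a *candidate* if $1\in S$ and $|S|=2\ell$. For a candidate $S$, put $\mathcal X^S=\mathcal X^\circ\cup\{x_S\}$.

To answer a query $q$ on $\mathcal X^\circ$, sort the numbers $q_k-q_{k'}$ and try every admissible size. Say that $q$ *exposes* $S$ if $\langle q,x_S\rangle>\max_{x\in\mathcal X^\circ}\langle q,x\rangle$. The oracle for $\mathcal X^S$ returns $x_S$ if $q$ exposes $S$, and otherwise answers as the oracle for $\mathcal X^\circ$ does.

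These oracles run in polynomial time. All actions have $d$ arms, and $x_\emptyset,x_{[d]}$ cover every arm. So all these sets satisfy Assumption 1 of [TWPL23].

Let $\mu_{k'}=0$ for all $k$, $\mu_1=-2-1/\ell$, and $\mu_k=-1/\ell$ for $k\ge2$. The best action is $x_\emptyset$, and $x_S$ has gap $2+|S|/\ell$ when $1\in S$. Thus $\Delta\ge2$ and $\|\mu\|_\infty\le3$. At $w=\frac12(x_\emptyset+x_{[d]})=\frac12\mathbf 1$,
$$
f_{x_S}(w,\mu)=\frac{(2+u)^2}{8u\ell},\qquad u=|S|/\ell .
$$
This equals $1/\ell$ for a candidate, and it is at least $25/(24\ell)$ for $u\notin(1,3)$. On $\mathcal X^\circ$ we therefore have
$$
1/T^\star\ge F_\mu(w)\ge 25/(24\ell). \tag{7}
$$

### 5.2 The lower bound

**Theorem 4.** *Suppose an oracle algorithm is $\delta$-PAC on $\mathcal X^\circ$ and on every $\mathcal X^S$. If it makes $Q$ oracle calls in expectation on $(\mathcal X^\circ,\mu)$, then on that instance*
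$$
\mathbb E_\mu[\tau]\ge\ell\big[(1-\delta-Q2^{-\ell})L-\ln2\big].
$$

**Proof.** *Step 1. (Many well-separated candidates.)* Let $\mathcal H$ be a maximal family of candidates whose pairwise intersections have size at most $\ell$. A uniformly random candidate shares more than $\ell$ elements with a fixed one with probability at most
$$
\binom{2\ell-1}{\ell}\Big(\frac{2\ell-1}{d-1}\Big)^{\ell}\le4^\ell8^{-\ell}=2^{-\ell}.
$$
By maximality, every candidate shares more than $\ell$ elements with some member of $\mathcal H$. Hence $|\mathcal H|\ge2^\ell$.

*Step 2. (A query exposes at most one of them.)* For distinct $S,S'\in\mathcal H$, we have $|S\cap S'|\le\ell$ and $|S\cup S'|\ge3\ell$. So both terms on the right of
$$
x_S+x_{S'}=x_{S\cap S'}+x_{S\cup S'}
$$
belong to $\mathcal X^\circ$, and no query exposes both $S$ and $S'$.

Consequently, some $S\in\mathcal H$ is exposed with probability at most $Q2^{-\ell}$ during the run on $(\mathcal X^\circ,\mu)$. Let $E$ be the event that the algorithm returns $x_\emptyset$ without exposing this $S$. Then $\mathbb P_\mu[E]\ge1-\delta-Q2^{-\ell}$.

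*Step 3. (Change of measure.)* Fix $a$ with $1<a\ell<\sqrt{25/24}$. Obtain $\lambda$ from $\mu$ by adding $a$ to arm $k$ and subtracting $a$ from arm $k'$, for each $k\in S$. For $U\ni1$,
$$
\langle x_U-x_\emptyset,\lambda\rangle=-2-|U|/\ell+2a|U\cap S|.
$$
This is uniquely maximized at $U=S$, where it equals $4(a\ell-1)>0$. So $x_S$ is the unique best action of $(\mathcal X^S,\lambda)$, and $E$ has probability at most $\delta$ on that instance. The two oracles agree until $S$ is exposed, so $\mathbb P_\lambda[E]\le\delta$ on $\mathcal X^\circ$ as well. By (7) and $\ell a^2<25/(24\ell)$, the unique best action of $(\mathcal X^\circ,\lambda)$ is still $x_\emptyset$, so that run also stops almost surely.

We use the following standard inequality [KCG16, Lemma 19]. If $\tau$ is an almost surely finite stopping time and $E$ is determined at time $\tau$, then the $\mathbb P_\mu$-expectation of the log-likelihood ratio at $\tau$ is at least $\mathrm{kl}(\mathbb P_\mu[E],\mathbb P_\lambda[E])$, where $\mathrm{kl}$ is the binary relative entropy.

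Every action contains exactly $2\ell$ shifted arms, so each round contributes $\ell a^2$ to this expectation. Thus
$$
\ell a^2\,\mathbb E_\mu[\tau]\ge\mathrm{kl}(\mathbb P_\mu[E],\mathbb P_\lambda[E])\ge\mathbb P_\mu[E]\,L-\ln2 .
$$
Letting $a\downarrow1/\ell$ completes the proof. ∎

**Proof of Theorem 2.** Choose $\delta$ so that $L=2^{\sqrt\ell}$, and let $\ell\to\infty$. Property (iii) gives $Q2^{-\ell}\to0$. By (i) and Theorem 4, $\mathbb E_\mu[\tau]\ge(1-o(1))\ell L$ on $\mathcal X^\circ$.

Now take $\tilde\epsilon=10^{-3}$ and $\epsilon=10^{-3}/\ell$, which lie in the range allowed in [TWPL23]. By (7), $A\le0.97\ell$. Also $\Psi=o(L)$ and $H(cA/\delta)\le(1+o(1))L$, even if $\ln c$ is allowed to grow polynomially in $K$. So (ii-b) gives $\mathbb E_\mu[\tau]\le(0.97+o(1))\ell L$, a contradiction. ∎

**Where the original proof fails.** Lemma 3 of [TWPL23] applies the regret bound of Follow-the-Perturbed-Leader to losses determined by a multiplier $\alpha^{(n)}$. That multiplier is a best response to the *realized* action $x^{(n)}$, so it depends on the current perturbation. The regret bound only allows losses that depend on earlier iterations.

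The resulting guarantee for `MCP`, their Theorem 3, is false as well. On $\mathcal X^S$, with input $(\frac12\mathbf 1,\mu)$ and precision $1/25$, `MCP` would have to return $x_S$. By Step 2, there is a candidate $S$ that polynomially many queries expose with only exponentially small probability.

## 6 Related Work

The closest work is [TWPL23], and we know of no other proof of its main theorem. Its analysis uses Follow-the-Perturbed-Leader, stochastic smoothing, concentration of sampled gradients, a Frank-Wolfe recursion, the maximum and envelope theorems, and a summation over good events. None of these is needed here. We keep its covering set and its closed form for $f_x$.

Forced exploration, plug-in allocations and likelihood-ratio stopping follow [GK16]. The game formulation is developed in [DKM19] and, for semi-bandits, in [JMKK21]. The latter also restricts the search for a challenger to neighbors of the best action. `BLOCK` adapts [AN22]; see [JN16] for an earlier dual approach to domains given by linear oracles. Its analysis is the gradient bound of [Zin03].

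Chen et al. [CGL+17] obtain efficient, nearly optimal algorithms for single-arm sampling under an assumption stronger than `LM`. They use the approximate Pareto curves of [PY00], and the rounding in Lemma 2 is of the same kind. They also use set systems with small intersections in a statistical lower bound. The idea of hiding a feasible point from a linear optimization oracle appears in Lee, Onn and Weismantel [LOW08].

## 7 Conclusion

Superadditivity, a gradient bound and one martingale give all the guarantees claimed in [TWPL23], provided challengers can be computed efficiently. Linear maximization alone does not give them all. It does give asymptotic optimality together with polynomial complexity. But on some action sets, an efficient oracle algorithm remains a constant factor above $T^\star L$ even when $L$ is superpolynomial in $K$. Determining the best achievable factor in that regime is a natural next question.

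## References

- [AN22] K. Asgari, M. J. Neely. Projection-free non-smooth convex programming. arXiv:2208.05127.
- [APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- [Bru69] R. A. Brualdi. Comments on bases in dependence structures. Bull. Austral. Math. Soc., 1969.
- [CGL+17] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.
- [DKM19] R. Degenne, W. M. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.
- [GK16] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
- [JMKK21] M. Jourdan, M. Mutný, J. Kirschner, A. Krause. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. ALT, 2021.
- [JN16] A. Juditsky, A. Nemirovski. Solving variational inequalities with monotone operators on domains given by linear minimization oracles. Math. Program., 2016.
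- [KCG16] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- [LOW08] J. Lee, S. Onn, R. Weismantel. Nonlinear optimization over a weighted independence system. arXiv:0805.0954.
- [PY00] C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS, 2000.
- [Rob70] H. Robbins. Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist., 1970.
- [TWPL23] R.-C. Tzeng, P.-A. Wang, A. Proutiere, C.-J. Lu. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. NeurIPS, 2023.
- [YG80] M. Yannakakis, F. Gavril. Edge dominating sets in graphs. SIAM J. Appl. Math., 1980.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Properties of the objective function

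**Proof of Lemma 1.** (a) Let $i=i^\star(v)$. Since $\Lambda$ is dense, the closure of $\mathrm{Alt}(v)$ is the union of the half-spaces $\{\lambda:\langle i-x,\lambda\rangle\le0\}$ over $x\ne i$.

Fix $x$. A probability vector $p$ on $J_x$ gives the point $\lambda_k=v_k-(i_k-x_k)\Delta_x(v)p_k$ of this half-space. Its cost is $\langle g,w\rangle$ for the corresponding $g\in\mathcal G_v$. One of these points is optimal in the half-space. Indeed, if $w_k=0$ for some $k\in J_x$, then $p=e_k$ has cost $0$. Otherwise, Cauchy–Schwarz gives, throughout the half-space,
$$
\Delta_x(v)^2\le\langle i-x,v-\lambda\rangle^2\le V_x\sum_kw_k(v_k-\lambda_k)^2,
$$
with equality for $p_k\propto1/w_k$. Finally, a minimum of linear forms is superadditive.

(b) The first bound follows from $\sum_kp_k^2\ge1/K$. Applying it to $w=\frac1K\sum_k\mathtt{LM}(e_k)\ge\frac1K\mathbf 1$ gives $T^\star\le2K^2/\Delta^2$. For $w\le\mathbf 1$ and $g\in\mathcal G_\mu$, we have $\langle g,w\rangle\le\|\mu\|_1^2/2$, which gives the lower bound on $T^\star$.

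(c) Let $r=\|v-\mu\|_1/\Delta$. We may assume $r<1/2$, since otherwise $\kappa=0$. For $x\ne i^\star(\mu)$,
$$
|\langle i^\star(\mu)-x,v-\mu\rangle|\le r\Delta\le r\Delta_x(\mu).
$$
So $i^\star(v)=i^\star(\mu)$, and each gap changes by a factor in $[1-r,1+r]$. By (a), $(1-r)^2F_\mu\le F_v\le(1+r)^2F_\mu$. Each of $1-r$, $(1-r)^2$ and $(1+r)^{-2}$ is at least $1-2r=\kappa$. ∎

## B Proofs related to combinatorial sets

**Proof of Lemma 2.** Let $i=i^\star(v)$. For positive numbers $a_j,b_j$,
$$
\frac{(\sum_ja_j)^2}{\sum_jb_j}\ge\frac{\sum_ja_j^2}{\sum_jb_j}\ge\min_j\frac{a_j^2}{b_j}. \tag{8}
$$

*Matroids.* Brualdi's exchange theorem [Bru69] states that for any bases $i$ and $x$, there is a bijection $\sigma:i\setminus x\to x\setminus i$ such that every $i-e+\sigma(e)$ is a basis. Both $\Delta_x(v)$ and $V_x$ are sums over these swaps. By (8), some single swap minimizes $f_x$. We list all feasible swaps with at most $K^2$ membership tests and return the best.

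*Flows.* Reverse the arcs used by $i$. Give arc $k$ length $1/w_k$, and give it cost $v_k$ if it was reversed and $-v_k$ otherwise. The sets $J_x$ are exactly the nonempty arc-disjoint unions of directed cycles. The cost of $J_x$ is $\Delta_x(v)>0$, and its length is $V_x$. By (8), every closed walk contains a cycle whose ratio $\text{cost}^2/\text{length}$ is no larger than that of the walk. In particular, some cycle $C$ minimizes $f_x$.

Try each of the at most $K$ possible values $a$ of the largest arc length on $C$. Delete all longer arcs, and round the other lengths down to multiples of $a/((m+1)K)$. Walks of at most $K$ arcs then have $O(mK^2)$ possible rounded lengths. For each rounded length, find a cheapest nonempty closed walk of at most $K$ arcs. This takes polynomial time by dynamic programming over endpoints, number of arcs and rounded length.

For the correct $a$, rounding shortens $C$ by at most $a/(m+1)\le\operatorname{length}(C)/(m+1)$. So one of the walks found has positive cost at most that of $C$, and true length at least $\operatorname{length}(C)/(1+1/m)$. Split all the walks found into cycles and return the action given by the best cycle. ∎

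## C Analysis of `BLOCK`

**Proof of Lemma 3.** Since $F_{av}=a^2F_v$ for $a>0$, we may assume $\|v\|_1=1$. Let $\omega$ maximize $F_v$ on $\operatorname{conv}\mathcal X$, and fix $g\in\mathcal G_v$. Put
$$
z=(\omega,g),\qquad z_s=(y_s,q_s),\qquad d_s=(g_s-q_s,\ y_s-x_s).
$$
Then $z,z_s\in[0,1]^{2K}$ and $d_s\in[-1,1]^{2K}$. Clipping does not increase the distance to $z$, so
$$
\|z_{s+1}-z\|_2^2\le\|z_s-z\|_2^2-2\eta\langle d_s,z-z_s\rangle+2K\eta^2 .
$$
Summing over $s$ gives $\sum_s\langle d_s,z-z_s\rangle\le K/\eta+Km\eta=2K\sqrt m$. On the other hand,
$$
\langle d_s,z-z_s\rangle=\langle g_s,\omega\rangle+\langle q_s,x_s-\omega\rangle+\langle g-g_s,y_s\rangle-\langle g,x_s\rangle .
$$
The first term is at least $F_v(\omega)=1/T^\star(v)$. The second is nonnegative by the choice of $x_s$. The third is at least $-2\eta$: since $1/m\le\eta$, $\|g\|_1\le\frac12$ and $w_s\le2\cdot\mathbf 1$,
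$$
\langle g_s,y_s\rangle\le\langle g_s,w_s\rangle\le(1+\eta)\langle g,w_s\rangle\le\langle g,y_s\rangle+2\eta .
$$
Therefore $\langle g,\sum_sx_s\rangle\ge m/T^\star(v)-(2K+2)\sqrt m$. Minimizing over $g\in\mathcal G_v$ proves the lemma. ∎

## D Concentration

**Proof of Lemma 4.** Let $S_k(t)$ be the sum of the centered samples of arm $k$ up to round $t$. For each $\theta\in\mathbb R^K$, the process $\exp\sum_k(\theta_kS_k(t)-\theta_k^2N_k(t)/2)$ is a martingale starting at $1$. Averaging over $\theta\sim\mathcal N(0,I)$ gives the nonnegative martingale
$$
Y_t=\prod_k(1+N_k(t))^{-1/2}\exp\frac{S_k(t)^2}{2(1+N_k(t))},\qquad Y_0=1 .
$$
Set $W=\sup_{t\ge0}\ln Y_t$. The maximal inequality for nonnegative martingales gives $\mathbb P_\mu[W>u]\le e^{-u}$.

The claim now follows from $\ln Y_t\le W$, using $S_k=N_k(\hat\mu_k-\mu_k)$, $N_k\le t$ and $N_k/(1+N_k)\ge1/(1+1/n)$. ∎
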